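# TIME DILATION IN DISCRETIZED MINIMUM-TIME CONTROL OF BEAM AND HEAT EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the limit of fully discretized rest-to-rest minimum-time problems for a class of linear partial differential equations with one bounded input.

The model case is the slewing of an undamped Euler-Bernoulli beam with a tip mass, computed with $Q$ Hermite cubic elements, $N$ steps of Newmark's average acceleration method, and a terminal tolerance $\varepsilon\ge0$. Let $Q,N\to\infty$ and $\varepsilon\to0$ so that $4Q/N$ has a finite limit and $\log(1/\varepsilon)/(N\log N)$ has a limit in $[0,\infty]$. Let $\kappa$ be the smaller of these limits. We prove that the discrete minimum times converge to

$$\frac{T_*}{\sqrt{1-\kappa^2}}$$

if $\kappa<1$, and to infinity otherwise. Here $T_*$ is the true minimum time. For $\kappa<1$, the weak limits of the discrete optimal controls are true time-optimal controls, preceded and followed by idle periods of equal length.

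The law is a case of an abstract theorem for simple spectra of at least quadratic growth and a class of A-stable one-step integrators. The integrator affects the limit only through the value of its stability function at infinity. The theorem also applies to the one-dimensional heat equation.

# CHAPTER 1

# INTRODUCTION

## 1.1 BACKGROUND

To compute the fastest maneuver that leaves a flexible structure at rest, one chooses a spatial mesh, a number of time steps, and a tolerance on the terminal state. Baker [Bak.1] did this for a rotating beam. He scaled the free final time to one, used Hermite cubics and Newmark's method, and doubled the numbers of elements and steps together. The tolerance was introduced to improve conditioning and was regarded as immaterial.

We ask what the computed minimum time converges to when all three parameters are refined. Stability and accuracy of the integrator do not settle this, because the number of terminal conditions grows with the mesh. Almost all of these conditions concern modes which the time step does not resolve. We shall see that they can make a fixed fraction of the horizon unusable. We compute this fraction exactly, together with the size of the tolerance at which it appears.

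## 1.2 EARLIER WORK

**DISCRETIZATION OF FREE-TIME PROBLEMS:**

Cullum [Cul.1] showed that discretizing a free-time problem requires care even for ordinary differential equations. The convergence theory of [Bak.1] rests on uniform approximation of fixed functions and their gradients, so it does not address a vanishing tolerance. Error estimates for fully discrete parabolic time-optimal problems are available when the target is a ball of fixed radius [Bon.1].

**DISCRETE EXACT CONTROLS:**

Spurious high frequencies are known to destroy uniform controllability for semi-discrete waves [Inf.1] and beams [Leo.1]. For semi-discrete waves, Micu [Mic.1] and Lissy and Rovenţa [Lis.1] obtain bounded controls for filtered data in sufficiently long times. For time-discrete conservative systems, uniform observability holds after frequencies beyond the reciprocal of the time step are filtered out [Erv.1, Erv.2]. For fully discrete parabolic equations, Boyer, Hubert and Le Rousseau [Boy.1] obtain bounded controls by allowing a small remainder.

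These results give conditions under which the spurious modes are harmless. We keep all the modes and identify the limit of the feasible sets, which yields a necessary and sufficient condition for consistency. We know of no published formula for this limit. A related time localization, caused by vanishing viscosity, appears in [Koi.1].

**POLYNOMIALS WITH PRESCRIBED ZEROS AND FLAT OUTPUTS:**

Two of our tools are classical. Polynomials with a zero of high order are studied in [Lac.1], and the extremal function of Section 4.1 belongs to the weighted potential theory of [Saf.1]. The quantity $\sqrt{1-\kappa^2}$ occurs in Rakhmanov's work [Rak.1] as the edge of the saturated region for discrete Chebyshev polynomials. The parametrization of maneuvers by Gevrey functions in Section 3.3 is the flatness method; see [Lar.1].

# CHAPTER 2

# REST-TO-REST PROBLEMS WITH PDE DYNAMICS

## 2.1 EXAMPLE - SLEWING OF A FLEXIBLE BEAM

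We take the beam of [Bak.1, Chapter 8] without Kelvin-Voigt damping and without the centrifugal term. For a tip mass $M\ge0$, let $(f,g)_M\triangleq\int_0^1fg\,dx+Mf(1)g(1)$. In suitable units, the angle $\Theta$ and the deflection $w$ satisfy

$$\ddot\Theta=v,\qquad (w_{tt},\eta)_M+\int_0^1w_{xx}\eta_{xx}\,dx=-v(t)\,(x,\eta)_M. \tag{2.1.1}$$

Here $w(t,\cdot)$ and the test functions $\eta$ lie in $\{\eta\in H^2(0,1)\mid\eta(0)=\eta'(0)=0\}$. The problem is to pass from rest at $\Theta=0$ to rest at $\Theta=\theta>0$ in minimum time, with $|v|\le1$.

We use Hermite cubics on $Q$ equal elements, which gives $d=4Q$ flexible state variables. We hold $v$ constant on each of $N$ equal time steps and apply Newmark's average acceleration method, that is, the trapezoidal rule. The terminal requirement is

$$(\Theta-\theta)^2+\dot\Theta^2+\tfrac12(w_t,w_t)_M+\tfrac12\int_0^1w_{xx}^2\,dx\le\varepsilon^2. \tag{2.1.2}$$

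## 2.2 EXAMPLE - HEATING OF A ROD

Let $w_t=w_{xx}$ on $(0,1)$, with $w(t,0)=\Theta(t)$, $w_x(t,1)=0$, $\dot\Theta=v$ and $|v|\le1$. The problem is to pass from $w\equiv0$ to $w\equiv\theta$ in minimum time. With $\Delta\triangleq1/(d+\frac12)$, finite differences for $y=w-\Theta$ give

$$\dot y_i=\Delta^{-2}(y_{i+1}-2y_i+y_{i-1})-v,\quad 1\le i\le d,\qquad y_0=0,\quad y_{d+1}=y_d. \tag{2.2.1}$$

The trapezoidal rule is now the Crank-Nicolson method. The terminal requirement is $(\Theta-\theta)^2+\Delta\sum y_i^2\le\varepsilon^2$.

## 2.3 SUMMARY AND CONTRIBUTIONS

**Chapter 3:** We give a canonical form for both examples. The discrete terminal conditions require a polynomial to be zero, or small, at points which cluster as the mesh is refined.

**Chapter 4:** We compute the interval to which such a cluster of zeros confines the limit of the coefficients. We also find auxiliary zeros which place a pulse at any interior point of this interval.

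**Chapter 5:** We identify the limit of the feasible sets (Theorem 5.2.1) and of the minimum times (Theorem 5.3.1). We also treat minimum energy problems.

**Appendix:** We verify the hypotheses for the two examples.

# CHAPTER 3

# ABSTRACT FORMULATION

## 3.1 THE CONTINUOUS PROBLEM

Fix an integer $r\ge1$ and $\theta>0$. We consider

$$\Theta^{(r)}=v,\qquad \dot\xi_k=\lambda_k\xi_k+v,\quad k\ge1, \tag{3.1.1}$$

with zero initial state. A *transfer of duration* $T$ is a real $v\in L^2(0,T)$ for which, at time $T$, we have $\Theta=\theta$ and all other state variables vanish. Let $T_*$ be the infimum of the durations of transfers with $|v|\le1$.

We scale and reverse time by setting $u(s)\triangleq v(T(1-s))$, so that $s$ is the fraction of the horizon remaining. We write $\hat u(\zeta)\triangleq\int e^{\zeta s}u(s)\,ds$ and $F(\lambda)\triangleq T\hat u(T\lambda)$. The terminal state is then

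$$\xi_k=F(\lambda_k),\qquad \Theta^{(r-1-i)}=F^{(i)}(0)/i!,\quad 0\le i<r. \tag{3.1.2}$$

**Definition:** A real $u\in L^2(\mathbb R)$ of compact support is a *$T$-maneuver* if

$$\hat u(T\lambda_k)=0\ \text{ for all }k,\qquad \hat u(\zeta)=\theta T^{-r}\zeta^{r-1}+O(\zeta^r)\ \text{ as }\zeta\to0. \tag{3.1.3}$$

These conditions are invariant under translation of $u$. Hence a $T$-maneuver supported in an interval of length $W$ is, after an affine change of time, a transfer of duration $WT$, and conversely.

## 3.2 THE DISCRETIZED PROBLEMS

The $n$th semi-discrete system $\dot x=A_nx+B_nv$ is (3.1.1) with the $\lambda_k$ replaced by $\lambda_{n,1},\dots,\lambda_{n,d_n}$. Its terminal error is

$$\mathcal E_n\triangleq\Big[(\Theta-\theta)^2+\sum_{i=1}^{r-1}|\Theta^{(i)}|^2+\sum_{k=1}^{d_n}b_{n,k}^2|\xi_k|^2\Big]^{1/2},\qquad b_{n,k}>0.$$

The letters $c,C$ denote positive constants independent of $n$ and $k$.

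**Assumption 3.2.1:** (Spatial Discretization.)

(i) The $\lambda_{n,k}$ are distinct, $\operatorname{Re}\lambda_{n,k}\le0$, and $|\lambda_{n,k}|\ge ck^2$. The nonreal ones occur in adjacent conjugate pairs.

(ii) $d_n\to\infty$. For each $k$, $\lambda_{n,k}\to\lambda_k$ and $\liminf_nb_{n,k}>0$. The $\lambda_k$ are distinct.

(iii) (Needed only for nonzero tolerances.) With $d=d_n$,

$$|\lambda_{n,k}|\le Cd^2,\qquad b_{n,k}\le C^d,\qquad b_{n,k}\prod_{j\ne k}\frac{|\lambda_{n,k}-\lambda_{n,j}|}{d^2}\ge C^{-d}.\qquad■$$

With $N=N_n$ steps of length $h=T/N$, a Runge-Kutta method with stability function $R$ takes the form

$$x_{j+1}=R(hA_n)x_j+h\varphi(hA_n)B_nv_j,\qquad \varphi(\sigma)\triangleq\frac{R(\sigma)-1}{\sigma}. \tag{3.2.1}$$

**Assumption 3.2.2:** (Temporal Discretization.) $R$ is a real rational function such that:

(i) $R(\sigma)=1+\sigma+O(\sigma^2)$ at $0$.

(ii) $|R(\sigma)|\le1$ and $R(\sigma)\ne1$ whenever $\operatorname{Re}\sigma\le0$ and $\sigma\neq0$.

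(iii) $R(\sigma)=-\varrho+c_1/\sigma+O(\sigma^{-2})$ at infinity, with $\varrho\in[0,1]$ and $c_1\ne0$. ■

The weighted methods $R(\sigma)=(1+(1-\vartheta)\sigma)/(1-\vartheta\sigma)$, $\vartheta\in[\frac12,1]$, satisfy this with $\varrho=(1-\vartheta)/\vartheta$. The trapezoidal rule has $\varrho=1$. The assumption implies that

$$\frac{c}{1+|\sigma|}\le|\varphi(\sigma)|\le C,\qquad |R(\sigma)+\varrho|\le\frac{C}{1+|\sigma|}\qquad(\operatorname{Re}\sigma\le0). \tag{3.2.2}$$

We identify a discrete control with the real step function $u$ equal to $u_j\triangleq v_{N-1-j}$ on $[j/N,(j+1)/N)$, and with the polynomial

$$U(z)\triangleq\frac1N\sum_{j=0}^{N-1}u_jz^j.$$

Summing (3.2.1) gives $x_N=F_n(A_n)B_n$, where

$$F_n(\lambda)\triangleq T\varphi(h\lambda)\,U(R(h\lambda)). \tag{3.2.3}$$

Thus (3.1.2) holds with $F_n$ and $\lambda_{n,k}$ in place of $F$ and $\lambda_k$. In particular, the $k$th mode ends at rest exactly when $U$ vanishes at $z_k\triangleq R(h\lambda_{n,k})$. If $T$ is bounded away from zero, then

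$$|z_k|\le1,\qquad |z_k+\varrho|\le CN/k^2. \tag{3.2.4}$$

Given tolerances $\varepsilon_n\ge0$, let $\mathcal F_n(T)$ be the set of discrete controls for which $\mathcal E_n\le\varepsilon_n$. With the convention $\inf\emptyset=\infty$, the discretized problem is

$$\mathbf P_n:\quad T_n\triangleq\inf\{\,T>0\mid \text{some }u\in\mathcal F_n(T)\text{ has }\|u\|_\infty\le1\,\}.$$

**Assumption 3.2.3:** (Refinement.) $N_n\to\infty$, $\varepsilon_n\to0$, and the limits

$$\kappa_1\triangleq\lim\frac{d_n}{N_n}\in[0,\infty),\qquad \kappa_2\triangleq\lim\frac{\log(1/\varepsilon_n)}{N_n\log N_n}\in[0,\infty]$$

exist, where $\log(1/0)=\infty$. ■

These three assumptions are in force through Chapter 5.

## 3.3 SMOOTH MANEUVERS

Let $\mathcal G$ be the set of real $f\in C_c^\infty(\mathbb R)$ such that $\|f^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$ for all $j$ and some $C$. This Gevrey class is an algebra, and it contains nonnegative mollifiers and partitions of unity [Hor.1, Chapter I].

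Put $H_{[a,b]}(\zeta)\triangleq\max\{a\operatorname{Re}\zeta,\,b\operatorname{Re}\zeta\}$. We use the Paley-Wiener-Schwartz theorem [Hor.1, Theorem 7.3.1]: an entire function bounded by $Ce^{H_{[a,b]}}$ is the transform of a distribution supported in $[a,b]$. Together with Fourier inversion and integration by parts, it shows that a real entire function is the transform of some $f\in\mathcal G$ supported in $[a,b]$ exactly when it has a bound

$$C\exp\big(H_{[a,b]}(\zeta)-c|\zeta|^{2/3}\big). \tag{3.3.1}$$

Let $P(\lambda)\triangleq\prod_k(1-\lambda/\lambda_k)$. This is a real entire function, and $|P(\lambda)|\le\exp(C|\lambda|^{1/2})$. Hence, for fixed $T>0$ and $f\in\mathcal G$ supported in $[a,b]$, the formula

$$\hat u_f(\zeta)\triangleq\zeta^{r-1}P(\zeta/T)\hat f(\zeta) \tag{3.3.2}$$

defines $u_f\in\mathcal G$ supported in $[a,b]$. It is a $T$-maneuver if $\hat f(0)=\theta T^{-r}$.

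**Lemma 3.3.1:** $0<T_*<\infty$. For each $T>T_*$, there is a transfer of duration $T$ with $\|v\|_\infty<1$.

**Proof:** A transfer with $|v|\le1$ has $\theta\le T^r/r!$, so $T_*>0$. By (3.3.2), there are bounded transfers of every duration. Dividing one by a large integer $k$ and repeating it $k$ times shows that $T_*<\infty$.

If $T>T_*$, take a transfer with $|v|\le1$ and duration $T'<T$. Follow it by a small positive multiple of a bounded transfer of duration $T-T'$. The result has $|v|\le1$ and ends at rest with $\Theta=\theta'>\theta$. Multiply it by $\theta/\theta'$. ■

**Lemma 3.3.2:** Let $u$ be a $T$-maneuver supported in $[a,b]$. Let $\psi\in\mathcal G$ have integral one and support in $[-\delta,\delta]$. Then $u*\psi=u_f$ for some $f\in\mathcal G$ supported in $[a-\delta,b+\delta]$, with $\hat f(0)=\theta T^{-r}$.

**Proof:** By (3.1.3), $\Phi(\zeta)\triangleq\hat u(\zeta)/(\zeta^{r-1}P(\zeta/T))$ is entire, and $\Phi(0)=\theta T^{-r}$.

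Let $|\zeta_0|=\rho\ge3$. At most $C\sqrt\rho$ of the points $T\lambda_k$ have modulus at most $4\rho$. Hence some circle about $\zeta_0$, of radius between $1$ and $2$, stays at distance at least $c/\sqrt\rho$ from all of them. On this circle, each corresponding factor of $P(\zeta/T)$ has modulus at least $c\rho^{-3/2}$. For the other factors $|\zeta/(T\lambda_k)|\le\min\{\frac12,C\rho/k^2\}$, so their product has modulus at least $e^{-C\sqrt\rho}$. The maximum principle gives

$$|\Phi(\zeta_0)|\le C\exp\big(H_{[a,b]}(\zeta_0)+C\sqrt\rho\log\rho\big).$$

Therefore $\hat f\triangleq\Phi\hat\psi$ satisfies (3.3.1) for the interval $[a-\delta,b+\delta]$. ■

# CHAPTER 4

# POLYNOMIALS WITH A CLUSTER OF ZEROS

## 4.1 THE EXTREMAL FUNCTION

In this chapter $\kappa$ is a free parameter. Let $\mathbb T$ be the unit circle, and set

$$\nu\triangleq\frac{1-\varrho}{1+\varrho},\qquad \ell(z)\triangleq\frac{z+\varrho}{1+\varrho},$$

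so that $\ell'(1)=(1+\nu)/2$. For $\kappa\in[0,1]$ we define

$$W(\kappa)\triangleq\begin{cases}1-\nu\kappa,&\kappa\le\nu,\\ \sqrt{(1-\nu^2)(1-\kappa^2)},&\kappa\ge\nu,\end{cases}\qquad s_\pm(\kappa)\triangleq\frac{1+\nu\kappa\pm W(\kappa)}2. \tag{4.1.1}$$

We call $I(\kappa)\triangleq[s_-(\kappa),s_+(\kappa)]\subset[0,1]$ the *window*. It depends continuously on $\kappa$, with $I(0)=[0,1]$ and $W(1)=0$.

For a measure $\mu$ we write

$$p_\mu(z)\triangleq\int\log\Big|\frac{z-a}{1-a}\Big|\,d\mu(a).$$

We call $\mu$ *symmetric* if it is invariant under conjugation.

**Lemma 4.1.1:** For $\kappa\in[0,1)$ there is a symmetric positive measure $\mu$ on $\mathbb T$, of mass $1-\kappa$ and with bounded density, such that $G\triangleq\kappa\log|\ell|+p_\mu$ has the following properties.

(i) $G\le0$ on $\mathbb T$, and $G=0$ on $\operatorname{supp}\mu$. This support contains an arc about $1$. If $\kappa>0$, it does not contain $-\varrho$.

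(ii) Near $1$, the restrictions of $G$ to $|z|\le1$ and to $|z|\ge1$ extend harmonically across $\mathbb T$. Their radial derivatives at $1$ are $s_-(\kappa)$ and $s_+(\kappa)$, respectively.

**Proof:** We construct $G$ with $G(1)=0$, with $G=\log|z|+O(1)$ at infinity, and with Riesz measure $\kappa\delta_{-\varrho}+\mu$. Liouville's theorem then gives the stated representation. The extensions in (ii) follow from (i) by Schwarz reflection. If $\kappa=0$, we take $G=\max\{\log|z|,0\}$.

*Case I: $0<\kappa\le\nu$.* Here $\varrho<1$. Let $G=\log|z|$ outside $\mathbb T$, and $G=\kappa\log|(z+\varrho)/(1+\varrho z)|$ inside. The jump of the radial derivative across $\mathbb T$ is

$$1-\kappa\frac{1-\varrho^2}{|z+\varrho|^2}\ge1-\frac\kappa\nu\ge0.$$

The two derivatives at $1$ are $\nu\kappa$ and $1$, as required.

*Case II: $\nu<\kappa<1$.* The variable $x=i(1-z)/(1+z)$ sends $e^{i\phi}$ to $\tan(\phi/2)$, $\infty$ to $-i$, and $-\varrho$ to $i/\nu$. Let $J$ be the arc on which $x\in[-a,a]$, where

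$$a^2\triangleq\frac{1-\kappa^2}{\kappa^2-\nu^2},\qquad\text{so that}\qquad 1+\nu^2a^2=\kappa^2(1+a^2).$$

Let $g$ be the Green function of the complement of $J$ in the sphere. We take $G\triangleq g(\cdot,\infty)-\kappa g(\cdot,-\varrho)$.

For $\tau\ge0$ and $S=\sqrt{1+\tau^2a^2}$, the mean of the Green functions with poles at $x=\pm i/\tau$ is

$$\frac12\log\left|\frac{Sx+\sqrt{x^2-a^2}}{Sx-\sqrt{x^2-a^2}}\right|,$$

where the root behaves like $x$ at infinity. Indeed, this function vanishes on the slit and has the correct singularities. It is the real part of a primitive of $S/[(1+\tau^2x^2)\sqrt{x^2-a^2}]$. By symmetry, the two Green functions agree on the real axis and have the same Riesz measure on the slit.

We use this with $\tau=1$ and $\tau=\nu$, and put

$$k(x)\triangleq\frac{\sqrt{(1-\nu^2)(\kappa^2-\nu^2)}}{(1+x^2)(1+\nu^2x^2)}.$$

We obtain

$$d\mu=\frac{k(x)}\pi\sqrt{a^2-x^2}\,dx\quad(|x|\le a),\qquad \frac{dG}{dx}=-k(x)\sqrt{x^2-a^2}\quad(x>a).$$

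Since $G$ is even on the real $x$-axis, this proves (i).

The jump of the radial derivative at $1$ is $2\pi\,d\mu/d\phi=k(0)a=W(\kappa)$. Since $\mu$ lies on $\mathbb T$, we have $p_\mu(z)-p_\mu(1/\bar z)=(1-\kappa)\log|z|$. The sum of the two radial derivatives of $G$ is therefore $1-\kappa+2\kappa\ell'(1)=1+\nu\kappa$. This proves (ii). ■

Note that $p_\mu$ is continuous on $\mathbb C$, because $\mu$ has bounded density.

## 4.2 CONFINEMENT TO THE WINDOW

**Lemma 4.2.1:** Let $\kappa\in(0,1)$. Let $U_n$ be polynomials of degree at most $N=N_n$, uniformly bounded on $\mathbb T$. Suppose that $U_n$ has $\lceil\kappa N\rceil$ zeros which tend to $-\varrho$ uniformly. If $u\in L^2(0,1)$ and $U_n(e^{\zeta/N})\to\hat u(\zeta)$ for all $\zeta$, then $u$ vanishes outside $I(\kappa)$.

**Proof:** We may assume $|U_n|\le1$ on $\mathbb T$. Write $U_n=V_nZ_n$, where $Z_n$ is the product of $(z-z')/(1+\varrho)$ over the given zeros $z'$. Then $N^{-1}\log|Z_n|\to\kappa\log|\ell|$ uniformly on compact sets avoiding $-\varrho$. By Lemma 4.1.1(i),

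$$N^{-1}\log|V_n|-p_\mu\le o(1)\quad\text{on }\operatorname{supp}\mu.$$

The left side is subharmonic off $\operatorname{supp}\mu$. It is bounded above at infinity, since $\deg V_n\le(1-\kappa)N$. So the inequality holds everywhere. Consequently there are $\delta>0$ and positive $\eta_n\to0$ such that

$$N^{-1}\log|U_n(e^\omega)|-G(e^\omega)\le\eta_n,\qquad|\omega|\le\delta. \tag{4.2.1}$$

For small $\delta$, the left side of (4.2.1) is subharmonic in each half-disc $\pm\operatorname{Re}\omega>0$ and nonpositive on their common diameter. It is therefore at most $\eta_n$ times the harmonic measure of the semicircle, and hence at most $C\eta_n|\omega|$.

Put $\omega=\zeta/N$, multiply by $N$, and use Lemma 4.1.1(ii). In the limit, $\log|\hat u(\zeta)|\le H_{I(\kappa)}(\zeta)$. The Paley-Wiener-Schwartz theorem completes the proof. ■

## 4.3 PULSES INSIDE THE WINDOW

To show that the whole window can be used, we move the measure $\mu$ slightly off the circle. Moving it inward or outward gives the two ends of the window.

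**Lemma 4.3.1:** Let $\kappa\in[0,1)$ and let $s$ be interior to $I(\kappa)$. There are $\eta,\delta,c>0$ and a finitely supported, symmetric positive measure $\alpha$ on $\mathbb C\setminus\{1\}$, of mass $1-\kappa-2\eta$, such that

$$\kappa\log\max\{|\ell(e^{i\phi})|,\delta\}+p_\alpha(e^{i\phi})\le-c\phi^2,\qquad|\phi|\le\pi, \tag{4.3.1}$$

$$\kappa\ell'(1)+\int\frac{d\alpha(a)}{1-a}=s-\eta. \tag{4.3.2}$$

**Proof:** Choose $\eta$ so small that $\kappa'\triangleq\kappa/(1-3\eta)$ lies in $[0,1)$ and $s-\eta$ lies strictly between the numbers

$$t_\pm\triangleq(1-3\eta)s_\pm(\kappa')+\eta/2.$$

Take $\mu$ and $G$ from Lemma 4.1.1 for $\kappa'$. For $\rho\ne1$, let $\mu_\rho$ be the image of $\mu$ under $a\mapsto a/\rho$, and set

$$\alpha_\rho\triangleq(1-3\eta)\mu_\rho+\eta\delta_{-1}.$$

This measure has the required mass. Since $p_{\mu_\rho}(z)=p_\mu(\rho z)-p_\mu(\rho)$, the left side of (4.3.2) for $\alpha_\rho$ tends to $t_+$ as $\rho\downarrow1$ and to $t_-$ as $\rho\uparrow1$.

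On $\mathbb T$, the difference $p_{\mu_\rho}-p_\mu$ is even in $\phi$ and vanishes at $\phi=0$. It tends to zero uniformly. By Lemma 4.1.1(ii), it also tends to zero in $C^2$ near $\phi=0$. It is therefore $o(1)\phi^2$, uniformly on $[-\pi,\pi]$. Thus

$$\kappa\log|\ell|+p_{\alpha_\rho}=(1-3\eta)G+\eta\log\cos(\phi/2)+o(1)\phi^2\le\big(-\eta/8+o(1)\big)\phi^2.$$

Fix one $\rho$ close to $1$ on each side. Approximate each $\mu_\rho$ weakly by finitely supported symmetric measures of the same mass on the circle $|a|=1/\rho$. Their potentials converge in $C^2$ near $\mathbb T$. We obtain two finitely supported measures which satisfy $\kappa\log|\ell|+p_\alpha\le-\eta\phi^2/16$, and for which the left sides of (4.3.2) lie on opposite sides of $s-\eta$. A convex combination $\alpha$ satisfies both this inequality and (4.3.2).

Finally, $|\ell(e^{i\phi})|\ge\cos(\phi/2)$. Where $|\ell|<\delta<1$, the atom at $-1$ therefore bounds the left side of (4.3.1) by $\eta\log\delta+C$. So (4.3.1) holds for small $\delta$. ■

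# CHAPTER 5

# CONVERGENCE

## 5.1 CONSTRUCTION OF DISCRETE CONTROLS

**Lemma 5.1.1:** Let $T>0$. Let $m_n\le d_n$ satisfy $m_n\to\infty$ and $m_n/N_n\to\kappa'\in[0,1)$, and suppose that $\{\lambda_{n,k}\}_{k\le m_n}$ is closed under conjugation. Let $f\in\mathcal G$ be supported in the interior of $I(\kappa')$, with $\hat f(0)=\theta T^{-r}$.

Then, for large $n$, there are discrete controls $u_n$ which meet the terminal conditions on $\Theta,\dots,\Theta^{(r-1)}$ and $\xi_1,\dots,\xi_{m_n}$ exactly, and which satisfy $\|u_n-u_f\|_\infty\to0$.

**Proof:** For each $s\in\operatorname{supp}f$, take $\eta,\delta,\alpha$ from Lemma 4.3.1 with parameter $\kappa'$. A partition of unity in $\mathcal G$ writes $f$ as a finite sum of pieces, each supported in one of the intervals $(s-\eta/2,s+\eta/2)$. For one such piece $g$, define

$$K_n(z)\triangleq\prod_{k\le m_n}\frac{z-z_k}{1-z_k}\ \prod_{a\in\operatorname{supp}\alpha}\Big(\frac{z-a}{1-a}\Big)^{\lceil N\alpha(\{a\})\rceil},$$

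$$S_n(z)\triangleq\frac1N\sum_jg(s-\eta+j/N)z^j,\qquad U_n(z)\triangleq\big(N(z-1)\big)^{r-1}K_n(z)S_n(z).$$

The sum involves only $\eta N/2<j<3\eta N/2$. Hence $U_n$ is a real polynomial of degree at most $(1-\eta/2+o(1))N$. For large $n$ it represents a discrete control, and it vanishes at $z_1,\dots,z_{m_n}$.

We first estimate $K_n$. By (3.2.2), the function $\chi\triangleq(R+\varrho)/((1+\varrho)\varphi)$ is bounded on the closed left half-plane. Also $\chi(0)=1$, and

$$\frac{z-z_k}{1-z_k}=\ell(z)-\frac{z-1}{h\lambda_{n,k}}\,\chi(h\lambda_{n,k}). \tag{5.1.1}$$

Let $z=e^{i\phi}$ with $\phi=y/N\in[-\pi,\pi]$, and put $\ell_\delta\triangleq\max\{|\ell(z)|,\delta\}$. The modulus of (5.1.1) is at most $\ell_\delta(1+C|y|/k^2)$. Since $|\log\ell_\delta|\le C\phi^2$ and $m_n-\kappa'N=o(N)$, (4.3.1) gives

$$|K_n(e^{iy/N})|\le C\exp\big((-c+o(1))N\phi^2+C|y|^{1/2}\big)\le Ce^{C|y|^{1/2}}$$

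for large $n$. For fixed $y$, (5.1.1), (4.3.2) and dominated convergence of the product give

$$K_n(e^{iy/N})\to e^{i(s-\eta)y}P(iy/T).$$

Next, let $g_1(t)\triangleq g(s-\eta+t)$. Poisson summation gives

$$S_n(e^{iy/N})=\sum_{l\in\mathbb Z}\hat g_1\big(i(y+2\pi lN)\big).$$

By (3.3.1), this is bounded by $C\exp(-c|y|^{2/3})$ for $|y|\le\pi N$, and it converges to $e^{-i(s-\eta)y}\hat g(iy)$.

Therefore $U_n(e^{iy/N})$, extended by zero for $|y|>\pi N$, converges to $\hat u_g(iy)$ in $L^1(\mathbb R)$. The control values are

$$u_{n,j}=\frac1{2\pi}\int_{-\pi N}^{\pi N}U_n(e^{iy/N})e^{-iyj/N}\,dy,$$

so $\max_j|u_{n,j}-u_g(j/N)|\to0$.

Now add the controls belonging to all the pieces. The sum converges uniformly to $u_f$. Since $K_n(1)=1$, its function (3.2.3) is $T^r\gamma_n\lambda^{r-1}+O(\lambda^r)$, where $\gamma_n$ is the sum of the numbers $S_n(1)$. We have $\gamma_n\to\hat f(0)=\theta T^{-r}$. Multiplying the control by $\theta T^{-r}/\gamma_n$ completes the construction. ■

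## 5.2 THE LIMIT OF THE FEASIBLE SETS

From now on,

$$\kappa\triangleq\min\{\kappa_1,\kappa_2\}.$$

**Theorem 5.2.1:** Suppose Assumptions 3.2.1-3.2.3 hold.

(i) Suppose that, along a subsequence, $T_n'\to T<\infty$, $u_n\in\mathcal F_n(T_n')$, and $u_n\to u$ weakly in $L^2(0,1)$. Then $T>0$, $\kappa<1$, and $u$ is a $T$-maneuver supported in $I(\kappa)$.

(ii) Let $\kappa<1$ and $T>0$, and let $u$ be a $T$-maneuver supported in the interior of $I(\kappa)$. Then for large $n$ there are $u_n\in\mathcal F_n(T)$ with $u_n\to u$ in $L^2$ and $\limsup\|u_n\|_\infty\le\|u\|_\infty$.

**Proof:** (i) The polynomials $U_n$ are uniformly bounded on $\mathbb T$, and $U_n(e^{\zeta/N})\to\hat u(\zeta)$ locally uniformly. Hence $F_n(\lambda)\to T\hat u(T\lambda)$ locally uniformly. Since $\varepsilon_n\to0$, Assumption 3.2.1(ii) shows that this limit vanishes at every $\lambda_k$ and equals $\theta\lambda^{r-1}+O(\lambda^r)$. Thus $T>0$, and $u$ is a nonzero $T$-maneuver.

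If $\kappa=0$, we are done. Otherwise fix $0<\kappa'<\min\{\kappa,1\}$ and put $m=\lceil\kappa'N\rceil$. Let $J$ be the set of the $m$ largest indices $k\le d_n$. Since $\kappa'<\kappa_1$, these indices exceed $cN$. Thus $|h\lambda_{n,k}|\ge cN$ and $z_k\to-\varrho$, uniformly for $k\in J$. By Assumption 3.2.2(iii), $R$ is a conformal function of $1/\sigma$ near $\sigma=\infty$. Therefore

$$|z_k-z_j|\ge c\,\frac{|\lambda_{n,k}-\lambda_{n,j}|}{h|\lambda_{n,k}\lambda_{n,j}|}>0,\qquad j\ne k\text{ in }J. \tag{5.2.1}$$

Let $L_n$ be the polynomial of degree less than $m$ which interpolates $U_n$ at these points. We claim that $L_n\to0$ uniformly on $\mathbb T$. If $\varepsilon_n=0$, then $L_n=0$. Otherwise we use Assumption 3.2.1(iii) and the fact that $d=d_n$ is comparable to $N$. By (3.2.2), (3.2.3) and (5.2.1),

$$|U_n(z_k)|\le\frac{CN\varepsilon_n}{b_{n,k}},\qquad |z_k-z_j|\ge\frac cN\cdot\frac{|\lambda_{n,k}-\lambda_{n,j}|}{d^2}.$$

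Each factor of the product in Assumption 3.2.1(iii) is bounded above. Its lower bound therefore persists, with another constant, when $j$ is restricted to $J$. Hence

$$b_{n,k}\prod_{j\in J\setminus\{k\}}|z_k-z_j|\ge C^{-N}N^{-m}.$$

Lagrange's formula gives $|L_n|\le C^NN^m\varepsilon_n$ on $\mathbb T$. This tends to zero because $\kappa'<\kappa_2$, and the claim follows.

Since $|L_n(e^{\zeta/N})|\le e^{|\zeta|}\max_{\mathbb T}|L_n|$, Lemma 4.2.1 applies to $U_n-L_n$. Thus $u$ is supported in $I(\kappa')$. Let $\kappa'\uparrow\min\{\kappa,1\}$. Since $u\ne0$ and $W(1)=0$, we conclude that $\kappa<1$ and that $u$ is supported in $I(\kappa)$.

(ii) Convolution with nonnegative mollifiers in $\mathcal G$ approximates $u$ in $L^2$ without increasing its supremum norm. By Lemma 3.3.2 and a diagonal argument, it suffices to approximate $u_f$ uniformly by members of $\mathcal F_n(T)$, where $f\in\mathcal G$ is supported in the interior of $I(\kappa)$ and $\hat f(0)=\theta T^{-r}$.

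*Case I: $\kappa=\kappa_1$.* Lemma 5.1.1 with $m_n=d_n$ gives controls with $\mathcal E_n=0$.

*Case II: $\kappa=\kappa_2<\kappa_1$.* Choose $\kappa'\in(\kappa,\min\{\kappa_1,1\})$ so that $\operatorname{supp}f$ is still interior to $I(\kappa')$. Apply Lemma 5.1.1 with $m_n=\kappa'N+O(1)$, chosen so as not to split a conjugate pair. Only the modes $k>m_n$ contribute to $\mathcal E_n$.

Fix $0<\eta<\kappa'-\kappa$ and write

$$U_n(z)=V_n(z)\prod_{\eta N<j\le m_n}(z-z_j).$$

On $|z|=2$, each factor $z-z_j$ has modulus at least one and $|U_n|\le C2^N$. Hence $|V_n|\le C2^N$ on the unit disc. For $k>m_n$, (3.2.4) gives $|z_k-z_j|\le C/N$ for every $j$ in the product. Using $b_{n,k}\le C^{d_n}$ and $d_n=O(N)$, we obtain

$$\mathcal E_n\le C^NN^{-(\kappa'-\eta)N}.$$

This is less than $\varepsilon_n$ for large $n$, because $\kappa'-\eta>\kappa_2$. ■

## 5.3 MINIMUM TIME AND MINIMUM ENERGY

**Theorem 5.3.1:** (Time Dilation.) Suppose Assumptions 3.2.1-3.2.3 hold. If $\kappa\ge1$, then $T_n\to\infty$. If $\kappa<1$, then

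$$\lim_{n\to\infty}T_n=\frac{T_*}{W(\kappa)}. \tag{5.3.1}$$

In the latter case, let $u_n\in\mathcal F_n(T_n')$ satisfy $\|u_n\|_\infty\le1$, with $T_n'-T_n\to0$. Then every weak accumulation point of $\{u_n\}$ vanishes outside $I(\kappa)$. On $I(\kappa)$ it is, after the change of time, a transfer of duration $T_*$ with $|v|\le1$.

**Proof:** Suppose a subsequence of $\{T_n\}$ has a finite limit $T$. Choose nearly optimal controls and pass to a weakly convergent subsequence. By Theorem 5.2.1(i), $\kappa<1$, and the limit gives a transfer of duration $W(\kappa)T$ with $|v|\le1$. Hence $W(\kappa)T\ge T_*$.

Conversely, let $\kappa<1$ and $W(\kappa)T>T_*$. By Lemma 3.3.1, there is a $T$-maneuver with $\|u\|_\infty<1$ supported in the interior of $I(\kappa)$. By Theorem 5.2.1(ii), $T_n\le T$ for large $n$. This proves (5.3.1). The last assertion follows from Theorem 5.2.1(i). ■

**Corollary 5.3.2:** Consider either example of Chapter 2, integrated by the trapezoidal rule, with $d_n\to\infty$ and Assumption 3.2.3. Then

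$$T_n\to\frac{T_*}{\sqrt{1-\kappa^2}}\quad\text{if }\kappa<1,\qquad T_n\to\infty\quad\text{if }\kappa\ge1.$$

In particular, $T_n\to T_*$ if and only if $d_n=o(N_n)$ or $\log(1/\varepsilon_n)=o(N_n\log N_n)$.

**Proof:** Here $\nu=0$. Assumption 3.2.1 holds by Lemmas A1.2 and A2.1. ■

For $T>T_*$, let $E(T)$ be the minimum of $\int_0^Tv^2\,dt$ over transfers with $|v|\le1$. The minimizer exists and is unique, since these transfers form a nonempty closed convex set. The function $E$ is nonincreasing, so it has at most countably many discontinuities.

**Theorem 5.3.3:** Suppose Assumptions 3.2.1-3.2.3 hold, $\kappa<1$, $W(\kappa)T>T_*$, and $E$ is continuous at $W(\kappa)T$. Then

$$\min\{\,T\|u\|_2^2\mid u\in\mathcal F_n(T),\ \|u\|_\infty\le1\,\}\to E(W(\kappa)T).$$

The discrete minimizers converge in $L^2$ to the minimum energy transfer of duration $W(\kappa)T$, placed on $I(\kappa)$.

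**Proof:** Let $T_*<T'<W(\kappa)T$. Convex combinations with the transfer of Lemma 3.3.1 give transfers of duration $T'$ with $\|v\|_\infty<1$ and energy arbitrarily close to $E(T')$. By Theorem 5.2.1(ii), the upper limit of the discrete minima is at most $E(T')$. By continuity, it is at most $E(W(\kappa)T)$.

By Theorem 5.2.1(i), every weak accumulation point of the minimizers gives a transfer of duration $W(\kappa)T$ with $|v|\le1$. Lower semicontinuity of the norm identifies it as the minimizer and shows that the norms converge. The convergence is therefore strong. ■

# CHAPTER 6

# CONCLUSION

The finest computation in [Bak.1, Section 8.6] uses 48 elements and 256 steps, so $4Q/N=3/4$, and further doubling preserves this ratio. For the undamped beam with exact terminal conditions, such a refinement converges to $4T_*/\sqrt7\approx1.51\,T_*$. With tolerances which decay polynomially, or even like $e^{-cN}$, it converges to $T_*$. The tolerances $N^{-\kappa N}$, $0<\kappa<3/4$, produce every intermediate limit.

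Thus the tolerance is what makes this refinement consistent, and no filtering of the finite element modes is then required. The dilation concerns formulations which impose the terminal conditions exactly or almost exactly. It casts no doubt on the values reported in [Bak.1], which were computed with a far larger tolerance.

Our results do not cover:

(1) Kelvin-Voigt damping, whose eigenvalues have a finite accumulation point;

(2) nonlinear dynamics, or several inputs;

(3) refinements with $d_n/N_n\to\infty$.

# APPENDIX

# TRANSCRIPTION OF THE EXAMPLES

## A1 THE BEAM

The notation introduced here is local. We use the nodal variables $w_i=w(i/Q)$ and $t_i=w'(i/Q)/Q$. For a frequency $\omega$, put $\mu=\omega^2/(420Q^4)$. The standard element stiffness matrix minus $\omega^2$ times the element mass matrix equals

$$Q^3\begin{bmatrix}a&f&-b&c\\ f&g&-c&e\\ -b&-c&a&-f\\ c&e&-f&g\end{bmatrix},\qquad\begin{aligned}a&=12-156\mu,& b&=12+54\mu,\\ c&=6+13\mu,& e&=2+3\mu,\\ f&=6-22\mu,& g&=4-4\mu.\end{aligned}$$

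Assemble these matrices with $w_0=t_0=0$, include the tip mass, and divide by $Q^3$. The result is a $2Q\times2Q$ pencil $D(\mu)=\mathbf K-\mu\mathbf M$, where $\mathbf M$ represents $420Q\,(\cdot,\cdot)_M$.

The discarded row belonging to $t_0$ is the root moment $\mathcal R\triangleq-cw_1+et_1$. Let $\Gamma(\mu)$ be the determinant of $D(\mu)$ after the row of $w_Q$ is replaced by $\mathcal R$. It does not involve the tip mass.

**Lemma A1.1:** $|\Gamma(\mu)|\ge12^Q$ for all $\mu>0$.

**Proof:** The two rows at an interior node are

$$2aw_i-b(w_{i+1}+w_{i-1})+c(t_{i+1}-t_{i-1}),\qquad 2gt_i+e(t_{i+1}+t_{i-1})-c(w_{i+1}-w_{i-1}). \tag{A1.1}$$

The coefficients of $(w_{i+1},t_{i+1})$ form a block with determinant $p_2\triangleq c^2-be$. We eliminate $t_1$ by means of $\mathcal R$, and then eliminate the nodes $2,\dots,Q$ in turn. This gives $|\Gamma|=|p_2^{Q-1}X|$, where

$$X\triangleq cw_{Q-1}+et_{Q-1}-fw_Q+gt_Q$$

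is evaluated on the sequence which annihilates (A1.1) and has $w_0=t_0=0$, $w_1=e$, $t_1=c$.

Let $\mathsf T_i,\mathsf U_i$ be the Chebyshev polynomials, with $\mathsf U_{-1}=0$. The sequence

$$w_i=(g+ey)\mathsf U_{i-1}(y),\qquad t_i=c\,\mathsf T_i(y) \tag{A1.2}$$

annihilates (A1.1) whenever $y$ is a root of

$$(a-by)(g+ey)+c^2(y^2-1)=p_2y^2-2p_1y+p_0.$$

This follows from the three-term recurrence and the identities $\mathsf T_{i+1}-\mathsf T_{i-1}=2(y^2-1)\mathsf U_{i-1}$ and $\mathsf U_i-\mathsf U_{i-2}=2\mathsf T_i$. Expanding, we find

$$p_2=12+12\mu+7\mu^2,\qquad p_1=12+222\mu+126\mu^2,\qquad p_0=12-828\mu+455\mu^2,$$

$$p_1^2-p_2p_0=15120\mu+56700\mu^2+56280\mu^3+12691\mu^4>0.$$

So the two roots are real and distinct, with midpoint $\bar y=p_1/p_2>1$. The divided difference of (A1.2) at these roots has the required initial values.

Since $\mathsf U_{Q-2}+\mathsf T_Q=y\mathsf U_{Q-1}$ and $y\mathsf U_{Q-2}+\mathsf T_{Q-1}=\mathsf U_{Q-1}$, the number $X$ is the divided difference of $L\mathsf U_{Q-1}$, where

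$$L(y)\triangleq(cg-ef)y+ce-fg=(12+54\mu+14\mu^2)y-12+156\mu-49\mu^2.$$

We have

$$p_2L(\bar y)=5040\mu+14868\mu^2+10416\mu^3+1421\mu^4>0.$$

The zeros of $\mathsf U_{Q-1}$ lie in $(-1,1)$, so all Taylor coefficients of $L\mathsf U_{Q-1}$ at $\bar y$ are nonnegative. A divided difference at points symmetric about $\bar y$ is therefore at least the derivative there. Hence $X\ge L'(\bar y)\mathsf U_{Q-1}(\bar y)\ge12$. Since $p_2\ge12$, the lemma follows. ■

**Lemma A1.2:** The problem of Section 2.1 has the form of Chapter 3 with $r=2$, and it satisfies Assumption 3.2.1 as $Q\to\infty$.

**Proof:** Let $\phi$ be a normalized eigenfunction, continuous or discrete, with frequency $\omega$, and put $\beta\triangleq(x,\phi)_M$. Its amplitude satisfies $\ddot q+\omega^2q=-\beta v$. If $\beta\ne0$, the variables $\xi=-(\dot q\pm i\omega q)/\beta$ satisfy (3.1.1) with $\lambda=\pm i\omega$. The requirement (2.1.2) corresponds to the weights $|\beta|/2$.

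For the continuous beam, integration by parts gives $\omega^2\beta=\phi''(0)$. If this vanished, $\phi$ would be a multiple of $\sinh(\sqrt\omega x)-\sin(\sqrt\omega x)$, which violates $\phi''(1)=0$. So $\beta\ne0$ for every eigenfunction, and consequently the eigenvalues are simple.

The $j$th continuous frequency is at least a constant times $j^2$. The Galerkin frequencies lie above the continuous ones and converge to them, and the eigenfunctions converge up to sign [Str.1, Chapter 6]. The inverse inequality bounds the Galerkin frequencies by $CQ^2$. Also $|\beta|\le(x,x)_M^{1/2}$. It remains to prove the product bound in Assumption 3.2.1(iii). That bound also shows that the discrete eigenvalues are simple and the discrete weights positive.

Let $\mu_j$ and $\mathbf y_j$ be the eigenvalues and $\mathbf M$-orthonormal eigenvectors of the pencil, with corresponding $\omega_j,\beta_j$. Then

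$$\operatorname{adj}D(\mu_j)=\det\mathbf M\ \prod_{l\ne j}(\mu_l-\mu_j)\ \mathbf y_j\mathbf y_j^T.$$

Expanding $\Gamma(\mu_j)$ along the replaced row, and using Lemma A1.1, we obtain

$$12^Q\le\det\mathbf M\ |\mathcal R\mathbf y_j|\ |\mathbf y_j|\prod_{l\ne j}|\mu_l-\mu_j|. \tag{A1.3}$$

Hadamard's inequality gives $\det\mathbf M\le C^Q$. Positive definiteness of the element mass matrix gives $|\mathbf y_j|\le C$.

The function $x$ is the sum of a member of the Galerkin space and $1/Q$ times the basis function for $t_0$. Its second derivative is zero. Testing the eigenvalue equation against it gives

$$|\mathcal R\mathbf y_j|=\frac{\omega_j^2|\beta_j|}{Q^2\sqrt{420Q}}\le CQ^2|\beta_j|.$$

Hence (A1.3) yields $|\beta_j|\prod_{l\ne j}|\mu_l-\mu_j|\ge C^{-Q}$. Finally, for $\lambda=\pm i\omega_j$ and $d=4Q$, the product in Assumption 3.2.1(iii) equals

$$\frac{2\omega_j}{d^2}\prod_{l\ne j}\frac{420}{256}|\mu_l-\mu_j|,$$

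and the bound follows. ■

## A2 THE ROD

**Lemma A2.1:** The problem of Section 2.2 has the form of Chapter 3 with $r=1$, and it satisfies Assumption 3.2.1 as $d\to\infty$.

**Proof:** Let $a_k\triangleq(k-\frac12)\pi$. The eigenvalues of (2.2.1) are $\lambda_{n,k}=-4\Delta^{-2}\sin^2(a_k\Delta/2)$. The Euclidean unit eigenvectors have components $\phi_i=\sqrt{2\Delta}\sin(a_ki\Delta)$. Summing the eigenvalue equations over $i$ gives the weights

$$b_{n,k}=\sqrt\Delta\,\Big|\sum_i\phi_i\Big|=\frac{|\phi_1|}{\Delta^{3/2}|\lambda_{n,k}|}.$$

They lie between $|\phi_1|\sqrt\Delta/4$ and $1$, and they converge to the continuous input coefficients $\sqrt2/a_k$. This gives everything except the product bound.

The matrix of (2.2.1), multiplied by $\Delta^2$, is tridiagonal with unit off-diagonal entries. Its corner cofactor therefore has modulus one after any shift of the diagonal. The adjugate formula used above gives

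$$|\phi_1\phi_d|\prod_{j\ne k}\Delta^2|\lambda_{n,k}-\lambda_{n,j}|=1.$$

Since $|\phi_d|\le1$ and $\Delta\le1/d$, the product bound follows. ■
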